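# Componentwise Grounding of Integer Constraints and Why Creating Atoms During Search Matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint answer set programming rests on the belief that grounding large integer domains is a bottleneck. Yet integers have Boolean encodings of logarithmic size, and a solver that learns clauses might recover whatever such an encoding loses. We show that it cannot always do so, measuring solvers by the length of their resolution proofs.

We construct programs with difference constraints that have polynomial refutations when the theory solver may expose variable bounds as new atoms. Now fix the atoms in advance, using the constraints but not the rules, and let each atom express an arbitrary property of one connected component of the constraints. Unless there are more atoms than domain values, one of the programs requires exponentially long refutations, even when every valid theory lemma is available as an axiom. For encodings that use the same Boolean representation for every variable over $d$ values, and no other auxiliary atoms, we show that $d-2$ atoms per variable are necessary to avoid an exponential loss. The order encoding uses $d-1$.

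Finally, we show that the restriction to components cannot be removed. If atoms may join polylogarithmically many components, a set of atoms fixed from a bound on proof length reduces the loss to a quasipolynomial one in the same proof system.

## 1 Introduction

Constraint answer set programming (CASP) couples an answer set solver, the *base solver*, with a *theory solver* for numerical constraints. Its usual justification is the grounding bottleneck: a pure answer set encoding spends atoms on every value of every integer variable. Balduccini and Lierler (2017) selected their benchmarks for this reason when they compared the black-box, grey-box and clear-box integration schemas of EZCSP. They observed that these schemas, and theory propagation as well, ignore the internal structure of the theory solver. They knew of no systematic study of schemas that use it.

The most common use of that structure is *lazy clause generation* (Ohrimenko et al. 2009; Feydy and Stuckey 2009). The theory solver turns a bound $x\ge c$ into an atom when the need arises, and the base solver learns clauses over such atoms. This gives the reasoning power of the order encoding without grounding the domain.

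Could a compact grounding, prepared before the search, do equally well? The size of the naive grounding does not answer this question, since binary and mixed-radix encodings are small. Lower bounds on unit propagation (Bessiere et al. 2009) do not answer it either, since they do not account for learning. The contributions of this paper are as follows.

1. We prove that the grounding bottleneck persists under unrestricted clause learning (Theorem 1). The result covers every translation that depends only on the constraints and treats their connected components separately. Within a component the translation is arbitrary, and a complete theory solver may assist it. With at most as many atoms as domain values, it is exponentially weaker than lazy clause generation on a family of programs with difference constraints.
2. For encodings that represent all variables alike, we determine the necessary number of atoms per variable to within one (Theorem 2). If comparisons get auxiliary atoms of their own, the bound on the combined number loses at most a factor of three. The programs here use only comparisons and bounds.
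3. We show that atoms joining polylogarithmically many components simulate lazy clause generation with quasipolynomial overhead, given a bound on proof length and access to all valid lemmas (Theorem 3). Thus Theorem 1 does not extend to arbitrary atoms.

All results are unconditional. They concern shortest refutations, so the lower bounds hold for every decision heuristic and restart policy. The upper bounds assert that short refutations exist, not that a particular heuristic finds them.

Section 2 reviews CASP and introduces the proof system. Section 3 presents the programs, states the main theorems and gives the short refutations. Section 4 proves the lower bounds. Section 5 considers atoms that join components. Related work and conclusions form Sections 6 and 7.

## 2 Preliminaries

### 2.1 Logic Programs with Constraint Atoms

A *CA program* is a quadruple $\langle\Pi,\mathcal C,\gamma,D\rangle$. Here $\Pi$ is a logic program, $\mathcal C$ is a set of *constraint atoms*, and $\gamma$ maps these atoms to constraints over the domain $D$. Throughout, $D=\{0,\dots,d-1\}$. We write $|y\ge x+c|$ for the atom mapped to $y\ge x+c$, and we allow constraint atoms that do not occur in $\Pi$. An *evaluation* assigns values in $D$ to variables.

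The triple $\langle\mathcal C,\gamma,D\rangle$ is the *constraint part* of the program. Its *components* are the connected components of the graph that joins two variables when they occur in a common constraint.

Our programs consist of denials and of a choice rule for each regular atom. By $\Pi^{cl}$ we denote the set of clauses corresponding to the denials. Such a program has an answer set exactly when $\Pi^{cl}$ has a model that agrees with some evaluation on the constraint atoms.

### 2.2 Alphabets and Refutations

An *alphabet* for a constraint part is a finite set $\mathcal A\supseteq\mathcal C$ of atoms, each of which is true or false under every evaluation. Constraint atoms have their given meaning. The meaning of the other atoms is arbitrary. The alphabet is *componentwise* if the value of each atom depends on the variables of only one component.

A *lemma* is a clause over $\mathcal A$ that is true under every evaluation. A *refutation over $\mathcal A$* is a sequence of clauses that ends with the empty clause and in which every clause

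- belongs to $\Pi^{cl}$, or
- is a lemma, or
- contains an earlier clause or a resolvent of two earlier clauses.

Its *length* is the number of clauses. A lemma counts as one step, however hard it is to find or verify.

A *bound atom* $[x\ge c]$ is true when the value of $x$ is at least $c$. A *bound refutation* may use any bound atoms in addition to $\mathcal C$, but each of its lemmas consists of at most one constraint literal and at most two bound literals. Lemmas of this form explain bounds propagation in lazy clause generation.

**Example 1.** The clause $\neg|y\ge x+3|\vee\neg[x\ge5]\vee[y\ge8]$ may be used in a bound refutation.

Bound atoms with $c\le0$ or $c\ge d$ are constant. Substituting their values does not lengthen a refutation. Hence a bound refutation yields a refutation over the *order alphabet*, which adds $d-1$ atoms for each variable (Tamura et al. 2009).

### 2.3 Solvers Captured by Refutations

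A run of a clause-learning solver yields a resolution proof with polynomial overhead (Beame et al. 2004). Conflicts and propagations reported by a theory solver are justified by lemmas. The three schemas of EZCSP, and theory propagation, therefore produce refutations over $\mathcal C$. The transition system of Balduccini and Lierler permits learning any entailed denial in one step; here we charge for its derivation.

Translations to pure answer set programs are captured too. A *componentwise translation* of a constraint part is a union $T$ of programs $T_i$ with disjoint sets of atoms, one for each component. The atoms of $T_i$ are the constraint atoms of that component, with choice rules for them, and fresh atoms. Atoms that a solver introduces for the rule bodies of $T_i$ count as atoms of $T_i$. Our only requirement is that, for each evaluation $\nu$ of the component, some answer set of $T_i$ contains exactly those constraint atoms that $\nu$ satisfies.

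**Proposition 1.** *The atoms of a componentwise translation $T$ can be interpreted as a componentwise alphabet so that every clause true in all answer sets of $T$ is a lemma.*

*Proof.* For each component and each of its evaluations $\nu$, fix an answer set as in the definition. Declare an atom true under $\nu$ if it belongs to that set. For any evaluation of all variables, the union of the fixed sets is an answer set of $T$. ∎

In particular, the completion clauses and loop nogoods of $T$ are lemmas.

## 3 Routing Programs

Fix an integer $m\ge3$ and let
$$L=12m,\qquad n=800m^5 .$$
Consider *nodes* arranged in layers $0,\dots,L$. Layer $0$ consists of the root $r$, and every other layer has $n$ nodes. We write $\ell(u)$ for the layer of $u$. A *link* is a pair $(u,v)$ with $\ell(v)=\ell(u)+1$. For $\ell(u)<L$, let $u\cdot j$ be the $j$-th node of the next layer.

Both of our families contain the following rules, for all nodes $u$ and $1\le j\le n$:
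$$
\begin{array}{ll}
\{q_u\}.\qquad \{p_{u,j}\}.\qquad \leftarrow not\ q_r.\\
\leftarrow q_u,\ not\ p_{u,1},\dots,not\ p_{u,n}.\\
\leftarrow q_u,\ p_{u,j},\ not\ q_{u\cdot j}. & (\ell(u)<L)
\end{array}
\tag{1}
$$
The constraint part has $n$ isomorphic components, called *tracks*. Track $i$ has a variable $x^i_u$ for each node $u$. We omit the superscript when the track is clear.

Intuitively, $q_u$ says that $u$ is visited, and every visited node selects a successor. Each track carries a clock along the route. A visited node of the last layer selects a track whose clock must meet a deadline, and no clock can meet it. Since the track is named only at the end, a solver that follows the route has to remember a bound on all $n$ clocks.

### 3.1 Programs with Delays

Let $d=2^b\ge 2L$. A *chain* is a sequence of variables $y_0,\dots,y_b$ with the constraint atoms
$$o_t=|y_{t+1}\ge y_t|,\qquad z_t=|y_{t+1}\ge y_t+2^t|\qquad(0\le t<b).$$
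Its *delay* is the sum of $2^t$ over its true atoms $z_t$.

In each track, every link $(u,v)$ has a chain with $y_0=x_u$ and $y_b=x_v$. Every node $u$ of layer $L$ has an *exit chain* with $y_0=x_u$. All remaining chain variables are new. This defines the constraint part.

For $1\le c<d$ with binary digits $c_t$, let $\mathit{Less}(c)$ contain, for each $t$ with $c_t=1$, the rule body
$$\{not\ z_t\}\cup\{not\ z_{t'}\mid t'>t,\ c_{t'}=0\}.$$
If this body holds, the delay is at most $\sum_{t'>t}c_{t'}2^{t'}+2^t-1<c$. Conversely, if the delay is less than $c$, then the body for the highest digit in which they differ holds.

For $1\le\theta\le\Theta=\lfloor(d-1)/L\rfloor$, program $\mathcal P_\theta$ consists of (1) and these denials:

- $\leftarrow not\ o_t$, for every chain and every $t$;
- $\leftarrow q_u,p_{u,j},F$, for $\ell(u)<L$ and $F\in\mathit{Less}(\theta)$ on the chain of $(u,u\cdot j)$ in every track;
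- $\leftarrow q_u,p_{u,j},F$, for $\ell(u)=L$ and $F\in\mathit{Less}(d-L\theta)$ on the exit chain of $u$ in track $j$.

All programs $\mathcal P_\theta$ have the same constraint part. Their size is polynomial in $m$ and $b$.

**Theorem 1.** *For $m\ge3$ and $d=2^b\ge2L$:*

*(a) every $\mathcal P_\theta$ has a bound refutation of length $O(m^{16}b^2)$;*

*(b) for every componentwise alphabet $\mathcal A$ with at most $d$ atoms, there is a $\theta$ such that every refutation of $\mathcal P_\theta$ over $\mathcal A$ has length greater than $2^{m-2}$.*

By part (a), the order alphabet serves all values of $\theta$. The threshold $d$ in part (b) is therefore optimal up to a factor equal to the number of variables. Taking $b=m$ and applying Proposition 1 gives the consequence for grounding.

**Corollary 1.** *For large $m$ there is a constraint part of size polynomial in $m$, consisting of difference constraints, with the following property. For every componentwise translation $T$ of it with at most $2^m$ atoms, some program of polynomial size with this constraint part has a polynomial bound refutation, but needs more than $2^{m-2}$ clauses in any resolution refutation from its denials and the clauses true in all answer sets of $T$.*

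The alphabet has to be chosen before $\theta$. Otherwise it could consist of the few bound atoms used in part (a).

### 3.2 Programs with Comparisons

Now let $d\ge3$ be arbitrary and $1\le\alpha<d$. Track $i$ has the variables $x^i_u$ and one more variable $s^i$. Program $\mathcal Q_\alpha$ consists of (1) and, for all $i$, $j$ and $u$,
$$
\begin{array}{ll}
\leftarrow not\ |x^i_r\ge\alpha|.\\
\leftarrow q_u,\ p_{u,j},\ not\ |x^i_u\le x^i_{u\cdot j}|. & (\ell(u)<L)\\
\leftarrow q_u,\ p_{u,j},\ not\ |x^j_u\le s^j|. & (\ell(u)=L)\\
\leftarrow q_u,\ p_{u,j},\ not\ |s^j<\alpha|. & (\ell(u)=L)
\end{array}
$$

An *encoding* is a list of $k_1$ unary and $k_2$ binary relations on $D$. Its alphabet extends $\mathcal C$ by applying each unary relation to each variable, and each binary relation to each pair $(x,y)$ with $|x\le y|\in\mathcal C$. The unary relations represent the integers. The binary ones are the auxiliary atoms of a comparison.

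**Theorem 2.** *For $m\ge3$ and $d\ge3$:*

*(a) every $\mathcal Q_\alpha$ has a bound refutation of length $O(m^{16})$;*

*(b) for every encoding with $k_1+3k_2\le d-3$, there is an $\alpha$ such that every refutation of $\mathcal Q_\alpha$ over its alphabet has length greater than $2^{m-2}$. This remains true if arbitrary unary atoms, which may depend on $\alpha$, are added on the variables $x^i_r$ and $s^i$.*

The last sentence accounts for auxiliary atoms of the two kinds of bound constraints.

**Example 2.** The order encoding has $k_1=d-1$ and $k_2=0$. By Theorem 2, every encoding with $k_2=0$ that saves two atoms per variable is exponentially weaker. The binary encoding with a comparator circuit has $k_1,k_2=O(\log d)$, so it is exponentially weaker for every sufficiently large fixed $d$.

### 3.3 Short Refutations

*Proof of Theorems 1(a) and 2(a).* Let $\beta_u=\theta\ell(u)$ for $\mathcal P_\theta$, and $\beta_u=\alpha$ for $\mathcal Q_\alpha$. We first derive the units $[x^i_r\ge\beta_r]$ and the clauses
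$$\neg q_u\vee\neg p_{u,j}\vee\neg[x^i_u\ge\beta_u]\vee[x^i_{u\cdot j}\ge\beta_{u\cdot j}]\qquad(\ell(u)<L),\tag{2}$$
$$\neg q_u\vee\neg p_{u,j}\vee\neg[x^j_u\ge\beta_u]\qquad(\ell(u)=L).\tag{3}$$
For $\mathcal Q_\alpha$, each takes a constant number of steps from the denials and lemmas of the permitted form.

For $\mathcal P_\theta$ the units are lemmas. Consider a chain on which $q_u$ and $p_{u,j}$ demand delay at least $c$, and put
$$Q=\neg[y_0\ge\beta_u]\vee[y_b\ge\beta_u+c].$$
Let $X$ be a set of positions with $\sum_{t\in X}2^t\ge c$. Propagating the bound along the chain, with $z_t$ for $t\in X$ and the unit $o_t$ elsewhere, derives $Q\vee\bigvee_{t\in X}\neg z_t$ in $O(b)$ steps. Do this for $X_*=\{t\mid c_t=1\}$, and for $X_t=\{t\}\cup\{t'>t\mid c_{t'}=1\}$ whenever $c_t=0$.

Assume that $q_u$ and $p_{u,j}$ are true and $Q$ is false. Inspect $z_{b-1},\dots,z_0$ until one of them, say $z_t$, differs from the digit of $c$.

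- If $c_t=1$, a denial is violated.
- If $c_t=0$, the clause for $X_t$ is false.
- If no digit differs, the clause for $X_*$ is false.

This decision tree has $b+1$ leaves, so it yields a derivation of $\neg q_u\vee\neg p_{u,j}\vee Q$ in $O(b)$ further steps. For a link this is (2). For an exit chain we have $\beta_u+c=d$, and the lemma $\neg[y_b\ge d]$ gives (3). There are $O(Ln^3)$ chains, each costing $O(b^2)$ steps.

In both families we now derive, from the last layer to the first,
$$C_u=\neg q_u\vee\bigvee_{i}\neg[x^i_u\ge\beta_u].$$
In the last layer, (3) is contained in $\neg p_{u,j}\vee C_u$. In other layers, $\neg p_{u,j}\vee C_u$ follows in $O(n)$ steps from $C_{u\cdot j}$, (1) and (2). Resolving these $n$ clauses with $\neg q_u\vee\bigvee_jp_{u,j}$ gives $C_u$. Finally, $C_r$ and the units give the empty clause. This stage takes $O(Ln^3)=O(m^{16})$ steps. ∎

## 4 The Lower Bounds

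We begin with an informal account. The short refutation uses clauses $C_u$ that speak about all tracks. A small alphabet misses some threshold. A clause that tries to express this threshold on many tracks therefore excludes some legitimate evaluation on each of them. An adversary can use those evaluations to keep the solver away from the clause.

The excluded evaluations may be very rare, and there may be far more clauses than tracks. No fixed choice of evaluations need handle all clauses, so the adversary must keep revising its choice. Section 4.1 shows how. The method adapts the pseudo-width technique of Razborov (2001, 2003), from which the random thresholds are taken.

### 4.1 Avoiding Wide Boxes

Let $\Omega_i$ ($i\in I$) be finitely many nonempty finite sets. A *box* is a tuple $K=(K_i)_{i\in I}$ with $K_i\subseteq\Omega_i$. A point $a$ *lies in* $K$ if $a_i\in K_i$ for all $i$. The box is *full* if $K_i=\Omega_i$ for all $i$. It is *wide* if $K_i\ne\Omega_i$ for at least $4m^4$ indices.

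**Proposition 2.** *Let $\mathcal S$ be a set of at most $2^{m-2}$ boxes that contains the full box. One can designate certain pairs $(K,a)$, with $K\in\mathcal S$ and $a$ lying in $K$, as* safe *so that:*

*(a) the full box is safe with every point;*

*(b) no wide box occurs in a safe pair;*

*(c) if $(K,a)$ is safe, $a$ lies in $K'\in\mathcal S$, and $K_i\subseteq K'_i$ for all but at most one $i$, then $(K',a')$ is safe for some $a'$.*

*Proof.* Let $h=4m^4$ and $\delta=4m^3$. For each wide $W\in\mathcal S$, fix a set $J_W$ of $h$ indices with $W_i\ne\Omega_i$, and put
$$E(K,W)=\{i\in J_W\mid K_i\not\subseteq W_i\}.$$
We will give $W$ a level $\lambda_W\in\{1,\dots,m-1\}$. Say that $W$ is

- *near* at $K$ if $|E(K,W)|\le h-\lambda_W\delta$;
- *critical* at $K$ if $|E(K,W)|\le h-(\lambda_W+1)\delta$.

*Statement 1. The levels can be chosen so that, at every $K\in\mathcal S$ at which no box is critical, fewer than $m$ boxes are near.*

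Choose the levels independently, with $\Pr[\lambda_W=1]=2^{2-m}$ and $\Pr[\lambda_W=t]=2^{t-m}$ for $2\le t\le m-1$. In the latter range, $\Pr[\lambda_W=t]=\Pr[\lambda_W<t]$.

Fix $K$. Let $Z_W$ be $0$ if $W$ is critical at $K$, $2$ if it is near but not critical, and $1$ otherwise. With $t=\lfloor(h-|E(K,W)|)/\delta\rfloor$, we have
$$\mathbb E[Z_W]=1+\Pr[\lambda_W=t]-\Pr[\lambda_W<t]\le1+2^{2-m}.$$
Hence $\mathbb E[\prod_WZ_W]\le e$. If the statement fails at $K$, the product is at least $2^m$. By Markov's inequality and a union bound, it fails at some $K$ with probability at most $e/4<1$. This proves Statement 1. Fix such levels.

A *guard* for $W$ at a point $a$ is a set $R\subseteq J_W$ of at most $2m^2$ indices such that

1. $a_i\notin W_i$ for all $i\in R$, and
2. $R\not\subseteq E(K'',W)$ for every $K''\in\mathcal S$ at which $W$ is critical.

Call $(K,a)$ safe if $a$ lies in $K$, no box is critical at $K$, and every box near at $K$ has a guard at $a$.

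No box is near at the full box, which gives (a). Since $E(W,W)=\emptyset$ and $h=m\delta$, each wide box is critical at itself, which gives (b).

For (c), we first show that no $W$ is critical at $K'$. If $W$ is near at $K$, its guard is contained in $E(K',W)$, because $a$ lies in $K'$. Condition 2 then excludes criticality. If $W$ is not near at $K$, then
$$|E(K',W)|\ge|E(K,W)|-1\ge h-\lambda_W\delta,\tag{4}$$
so again it is not critical. By Statement 1, fewer than $m$ boxes are near at $K'$.

Keep the guards of those that were near at $K$, and treat the others one at a time. For such a box $W$, let $Y$ be $E(K',W)$ without the indices of the guards kept or built so far. At most $2m^3=\delta/2$ indices are removed. By (4), $Y$ has at least $\delta/2$ elements outside $E(K'',W)$ whenever $W$ is critical at $K''$. As $|Y|\le h$, these form a fraction at least $1/(2m)$ of $Y$.

Draw $2m^2$ independent uniform elements of $Y$. They all fall in a given such $E(K'',W)$ with probability at most $e^{-m}$. Since $|\mathcal S|e^{-m}<1$, some outcome $R$ satisfies condition 2. For $i\in R$, change $a_i$ to an element of $K'_i\setminus W_i$. The point still lies in $K'$, the other guards are unaffected, and $R$ is a guard for $W$. The final point is the required $a'$. ∎

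### 4.2 Proof of Theorem 1(b)

Assign each atom of $\mathcal A$ to a track whose variables determine it.

**Choice of $\theta$.** For $0\le t\le\Theta$, let $V_t$ be the set of evaluations of a track that satisfy all its $o$-atoms and give every link chain a delay of at least $t$. Then
$$V_0\supseteq V_1\supseteq\dots\supseteq V_\Theta .$$
An atom *spoils* $t\ge1$ if it is constant on $V_t$ but not on $V_{t-1}$. Each atom spoils at most one value. As $\Theta\ge d/(2L)$, some $\theta$ is spoiled by at most $2L$ atoms. Fix this $\theta$, call the tracks of those atoms *spoiled*, and let $\Omega=V_\theta$.

For a set $B$ of nodes with $r\notin B$, define an evaluation $\nu_B$ of a track. It sets
$$x_u=\theta\ell(u)-1\ \text{ for }u\in B,\qquad x_u=\theta\ell(u)\ \text{ for }u\notin B.$$
Each exit chain ends at $d-1$. On every chain, $y_{t+1}-y_t$ is $2^t$ times the $t$-th digit of $y_b-y_0$, so the delay equals $y_b-y_0$. It follows that:

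- $\nu_\emptyset\in\Omega$, and $\nu_B\in V_{\theta-1}$ for every $B$;
- a link $(u,v)$ has delay at least $\theta$ unless $v\in B$ and $u\notin B$;
- the exit chain of a last-layer node in $B$ has delay $d-L\theta$.

A clause *touches* a track if one of its literals on that track is true under some evaluation in $\Omega$. The definition of spoiling gives the following.

*Statement 2. If a clause does not touch an unspoiled track, then all its literals on that track are false under every $\nu_B$.*

**A random choice.** Suppose that $\mathcal P_\theta$ has a refutation of length at most $2^{m-2}$. Make each node other than $r$, and each track, *active* or *passive* by independent fair coins. The root is active. Give the atoms $p_{u,j}$ of passive nodes independent uniform truth values. Let $w=16m^4$. We require three conditions.

- **(G1)** Each of the layers $1,\dots,L$ has at least $n/4$ active nodes, and at least $n/4$ tracks are active.
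- **(G2)** Every clause of the refutation with $p$-literals of at least $3m$ non-root nodes contains a true $p$-literal of a passive node.
- **(G3)** Every clause of the refutation that touches at least $w$ tracks touches at least $4m^4$ passive tracks.

By Hoeffding's inequality, (G1) fails with probability at most $(L+1)e^{-n/8}<1/8$, and (G3) with probability at most $2^{m-2}e^{-w/8}<1/8$. Condition (G2) fails with probability at most $2^{m-2}(3/4)^{3m}<1/4$. Fix an outcome satisfying all three.

The *box* of a clause has one factor for each passive track. The factor consists of the evaluations in $\Omega$ that falsify all literals of the clause on that track. It differs from $\Omega$ exactly when the clause touches the track. Apply Proposition 2 to the boxes of the clauses of the refutation.

**Configurations.** A *configuration* consists of

- a partial map $\rho$ from active nodes to $\{1,\dots,n\}$,
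- a set $B_i$ of at most $L$ non-root nodes for each active track $i$, and
- an evaluation $a_i\in\Omega$ for each passive track $i$.

It makes $q_u$ true exactly for active $u$. For $u$ in the domain of $\rho$, it makes $p_{u,j}$ true exactly for $j=\rho(u)$. The $p$-atoms of passive nodes keep their chosen values. An active track $i$ is evaluated by $\nu_{B_i}$, and a passive one by $a_i$.

Let $U(C)$ be the set of active nodes with a $p$-atom in the clause $C$. A configuration *fits* a clause $C$ of the refutation if the domain of $\rho$ is $U(C)$, all literals of $C$ are false, the box of $C$ is safe with $a$, and:

- **(F1)** if $u\in U(C)$ and $\ell(u)<L$, then $v=u\cdot\rho(u)$ is active, and every $B_i$ that contains $v$ contains $u$;
- **(F2)** if $u\in U(C)$ and $\ell(u)=L$, then track $\rho(u)$ is active and $u\in B_{\rho(u)}$;
- **(F3)** $B_i$ is empty unless $C$ touches $i$, or $i=\rho(u)$ for some $u$ in layer $L$.

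If a configuration fits $C$, then $|U(C)|\le3m$ by (G2). By (G3) and Proposition 2(b), $C$ touches fewer than $w$ tracks.

The empty clause has a fitting configuration: take $\rho$ and all $B_i$ empty, and use Proposition 2(a). The next two statements therefore give a contradiction.

*Statement 3. If a configuration fits a clause $C$ derived from earlier clauses, then some configuration fits an earlier clause.*

Suppose that $C$ is obtained by resolving on an atom that has no value yet. This atom is $p_{u,j}$ for an active $u\notin U(C)$. We extend $\rho$ to $u$.

*Case $\ell(u)<L$.* By (F3), the sets $B_i$ contain at most
$$(w+L)L=192m^5+144m^2<n/4$$
nodes in total. By (G1), we can let $\rho(u)$ select an active node outside all of them. Then (F1) holds for $u$.

*Case $\ell(u)=L$.* Fewer than $w+3L<n/4$ tracks are touched by $C$, spoiled, or selected by a last-layer node of $U(C)$. Choose any other active track $i$. Its set $B_i$ is empty. Put $\rho(u)=i$, and let $B_i$ consist of $u$ and all nodes of $U(C)$ from which following $\rho$ leads to $u$.

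This set has at most $3m+1\le L$ nodes. It omits $r$, since a path from $r$ to $u$ has $L+1$ nodes. Conditions (F1) and (F2) hold by construction. By Statement 2, $C$ is still false.

In every case the resolved atom now has a value, so one premise $C'$ is false. It has at most one literal outside $C$. If $C$ simply contains an earlier clause, let $C'$ be that clause.

The boxes of $C$ and $C'$ meet the hypothesis of Proposition 2(c), so we can replace $a$ by a point that is safe with the box of $C'$. Restrict $\rho$ to $U(C')$, and empty every $B_i$ that (F3) now requires to be empty. The clause $C'$ does not touch those tracks, and $\nu_\emptyset\in\Omega$, so $C'$ stays false. Conditions (F1) and (F2) are preserved. This proves Statement 3.

*Statement 4. No configuration fits a lemma or a clause of the program.*

A configuration evaluates all integer variables, so it satisfies every lemma. It also satisfies $q_r$ and the $o$-atoms.

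Every other clause of the program contains $\neg q_u$ and a $p$-atom of $u$, for some node $u$. If such a clause $C$ is false, then $u$ is active and $u\in U(C)$. The clause $\neg q_u\vee\bigvee_jp_{u,j}$ is then true, so $C$ is not this clause and must contain $\neg p_{u,\rho(u)}$.

If $\ell(u)<L$, the selected node is active by (F1). The selected link has delay at least $\theta$ in passive tracks by the definition of $\Omega$, and in active tracks by (F1). If $\ell(u)=L$, the selected exit chain has the required delay by (F2). In each case $C$ is true, a contradiction. This proves Statement 4 and the theorem. ∎

### 4.3 Proof of Theorem 2(b)

We use the argument of Section 4.2 with a different $\Omega$, different evaluations $\nu_B$, and a replacement for Statement 2. No track is spoiled.

**Choice of $\alpha$.** Consider the following subsets of $D$:

- each unary relation of the encoding, and its complement;
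- the diagonal $\{t\mid(t,t)\in G\}$ and the two projections of $G$, where $G$ is a binary relation of the encoding, the relation $\le$, or the complement of one of these.

*Mark* the maximum of each nonempty set in this list. A set obtained from a relation and the corresponding set obtained from its complement together cover $D$, so one of them has maximum $d-1$. Below $d-1$, the relation $\le$ and its complement mark only $d-2$. Thus at most $k_1+3k_2+1\le d-2$ of the values $0,\dots,d-2$ are marked. Choose $\alpha$ so that $\alpha-1$ is an unmarked one. Then
$$\text{every listed set that contains }\alpha-1\text{ contains some }t\ge\alpha.\tag{5}$$

**Evaluations.** Let $\nu_B$ set $s=\alpha-1$, set $x_u=\alpha-1$ for $u\in B$, and set $x_u=\alpha$ otherwise. Let $\Omega$ consist of the evaluations of a track in which the variables of all active nodes have one common value $t\ge\alpha$. The other variables are unrestricted. Again $\nu_\emptyset\in\Omega$.

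The set $\Omega$ depends on the coins of the nodes but not on those of the tracks. The estimate for (G3) therefore holds after conditioning on the former.

A unary literal on $x_r$ or $s$ is a *boundary literal*. Any other literal on a track is *relevant* if it is true for some values of its variables in $\{\alpha-1,\alpha\}$. We add one condition.

- **(G4)** For each clause of the refutation and each track, if at least $8m$ non-root nodes occur in the relevant literals of the clause on that track, then one of these nodes is passive.

Since $n\le2^{6m}$, this fails with probability at most $2^{m-2}\,n\,2^{-8m}<1/8$. Hence (G1)–(G4) can be met together.

*Statement 2′. Suppose that a clause $C$ of the refutation does not touch track $i$. Then at most $8m$ nodes occur in its relevant literals on this track. All its literals on the track are false under $\nu_B$, provided that no relevant one has one node in $B$ and another outside $B$.*

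First, every variable of a relevant literal is the variable of an active node. Indeed, if none of its variables is, the values witnessing relevance extend to an evaluation in $\Omega$. If exactly one of two is, apply (5) to the projection of the literal's relation on that variable. This again gives an evaluation in $\Omega$ that satisfies the literal. Both cases contradict the assumption on $C$. The bound $8m$ now follows from (G4).

A boundary literal has the same value under $\nu_B$ as under $\nu_\emptyset$, so it is false. Any other literal that is not relevant is false by definition. A relevant literal is false whenever its variables have a common value $t\ge\alpha$. By (5), it is also false at the common value $\alpha-1$. This proves Statement 2′.

**Changes to Statements 3 and 4.** In Statement 3, only the definition of $B_i$ in the case $\ell(u)=L$ changes. Let $B_i$ be the least set that

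- contains $u$,
- contains every node of $U(C)$ whose selected successor it contains, and
- contains both nodes of a relevant binary literal of $C$ on track $i$ whenever it contains one.

This set has at most $3m+1+8m\le L$ nodes. It is connected by links and meets layer $L$, so it omits $r$. Conditions (F1) and (F2) hold, and $C$ stays false by Statement 2′.

For Statement 4, note that $x_r\ge\alpha$ in every track. A selected link $(u,v)$ joins active nodes. Hence $x_u=x_v$ in passive tracks, and $x_u\le x_v$ in active tracks by (F1). In the track selected by a last-layer node $u$, (F2) gives $x_u=s=\alpha-1$. Thus no configuration fits a clause of $\mathcal Q_\alpha$, and we reach the same contradiction. ∎

## 5 Atoms That Join Components

Different components share no variables, so atoms that join them may seem useless. In fact, they rule out any exponential separation from bound refutations.

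**Theorem 3.** *Fix $N$ variables, the domain $D$ and a length $S$, and let $M=N+S+\lceil\log_2d\rceil$. There is a set $\mathcal A^*$ of $2^{(\log M)^{O(1)}}$ atoms, each depending on $(\log M)^{O(1)}$ variables, with the following property. Every program over these variables that has a bound refutation of length at most $S$ has a refutation over $\mathcal C\cup\mathcal A^*$ of length $2^{(\log M)^{O(1)}}$.*

The theorem concerns the proof system of Section 2.2, in which all lemmas are available. We do not propose $\mathcal A^*$ as a practical encoding.

We use the following result of Maciel et al. (2002). Consider the pigeonhole clauses for $H^2$ pigeons and $H$ holes:
$$\bigvee_k\pi_{j,k},\qquad \neg\pi_{j,k}\vee\neg\pi_{j',k}\quad(j\ne j').$$
They have a resolution refutation of length $2^{(\log H)^{O(1)}}$ if atoms for conjunctions of $(\log H)^{O(1)}$ literals are available, together with their defining clauses. The passage from proofs with small conjunctions to resolution with such atoms is standard (Atserias and Bonet 2004). We also use the known idea of comparing integers by binary search on fingerprints (Nisan 1993).

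*Proof.* Write integers with $2^g$ bits, where $g=O(\log M)$. Place the bit positions at the leaves of a complete binary tree of height $g\ge1$. Let $H=S2^g$, and choose a prime $P$ with $H^2\le P\le2H^2$.

For a *seed* $\sigma\in\mathbb F_P^{\,g}$, define the *fingerprint* $f^\sigma_\tau(x)$ at a vertex $\tau$ of the tree. At a leaf it is the corresponding bit of $x$. At a vertex of height $t$ with children $\tau'$ and $\tau''$, it is
$$f^\sigma_\tau(x)=f^\sigma_{\tau'}(x)+\sigma_tf^\sigma_{\tau''}(x).$$
Let $\mathcal A^*$ consist of all conjunctions of at most $\kappa$ equations $f^\sigma_\tau(x)=e$, where $\kappa$ is a sufficiently large power of $\log M$. This set has the stated size and arity.

Call a condition *shallow* if a decision tree decides it by asking for at most $\kappa$ fingerprints. It suffices to give a quasipolynomial refutation with shallow atoms. To see this, replace each shallow literal by the disjunction of the at most $P^\kappa$ atoms of $\mathcal A^*$ that describe the leaves where it is true. Lemmas remain lemmas. A resolution step on a shallow atom is simulated in $O(P^{2\kappa})$ steps, using the lemmas that say that two distinct leaves exclude each other.

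Take a bound refutation of length at most $S$. Remove its constant bound atoms and the clauses that do not lead to the empty clause. Every remaining bound atom is resolved on somewhere, so there are at most $S$ of them.

A *site* is a pair of such an atom $[x\ge c]$ and an inner vertex $\tau$. There are at most $H$ sites. A seed *collides* at a site if $x$ and $c$ have equal fingerprints at $\tau$ but different fingerprints at one of its children. Two fingerprints of $x$ decide this condition. At height $t$ it involves only $\sigma_1,\dots,\sigma_t$. For a fixed site, evaluation and $\sigma_1,\dots,\sigma_{t-1}$, at most one $\sigma_t$ collides, since a nonzero polynomial of degree at most one has at most one root.

For each seed, define a test for $[x\ge c]$. If the fingerprints of $x$ and $c$ agree at the root of the tree, answer true. Otherwise descend, taking the more significant child if the fingerprints differ there and the other child if they do not. At the leaf, answer true if the bit of $x$ is $1$. The test is shallow. In the absence of collisions, equal fingerprints mean equal blocks of bits, and the test is correct.

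Let $\mathit{Col}(\sigma_1,\dots,\sigma_t)$ be the disjunction of all collisions at heights at most $t$. For a full seed $\sigma$, replace the bound atoms of the refutation by their tests, and add $\mathit{Col}(\sigma)$ to every clause. Lemmas remain lemmas, so this derives $\mathit{Col}(\sigma)$ in $O(S)$ steps.

We now remove the coordinates of the seed for $t=g,\dots,1$. Fix $\sigma_1,\dots,\sigma_{t-1}$. Apart from their common part $\mathit{Col}(\sigma_1,\dots,\sigma_{t-1})$, the $P$ clauses $\mathit{Col}(\sigma_1,\dots,\sigma_t)$ say that each value of $\sigma_t$ collides at some site of height $t$. Lemmas say that no two values collide at the same site. These are pigeonhole clauses with at least $H^2$ pigeons and at most $H$ holes.

The cited refutation therefore derives $\mathit{Col}(\sigma_1,\dots,\sigma_{t-1})$. Its conjunctions are shallow by the choice of $\kappa$, and their defining clauses are lemmas. For $t=1$ we obtain the empty clause. We have used $O(P^g)=2^{O(\log^2M)}$ derivations, each of quasipolynomial length. ∎

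## 6 A Brief Account on Related Work

Bessiere et al. (2009) showed that a propagator has a polynomial decomposition on which unit propagation matches it exactly when it has a polynomial monotone circuit. Their lower bounds concern unit propagation on a single constraint. Theorem 1 allows unrestricted learning and a complete theory solver, and its hardness comes from the interaction of many components.

Exponential lower bounds for solvers restricted to the atoms of the input are well known; see Hadarean et al. (2015) and the references there. Robere et al. (2018) describe SMT solvers with and without new literals by proof systems, and Section 2.2 follows that approach. Bounds of this kind fix one alphabet. They leave open whether adding atoms in advance repairs the loss, as the encodings of Strichman et al. (2002) and Tamura et al. (2009) do in some cases. Theorem 1 quantifies over all componentwise alphabets of the stated size. Enumerating lemmas in advance, as in Civini et al. (2026), does not affect our bounds, since all lemmas are already available.

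Lazy clause generation is due to Ohrimenko et al. (2009), and Feydy and Stuckey (2009) create the atoms themselves lazily. Banbara et al. (2017) use this design in CLINGCON. Theorems 1 and 2 give a worst-case justification for it.

Our programs are numerical variants of the coloured polynomial local search principle of Krajíček et al. (2007). Thapen (2016) showed that this principle has short resolution proofs but requires wide clauses, and our adversary's choice of successors and tracks is in the spirit of his width argument. The atoms $q_u$ are a relativization in the sense of Dantchev and Riis (2003).

Proposition 2 contains a lower bound for the weak pigeonhole principle: let $\Omega_i$ be the set of pigeons that may occupy hole $i$. Such bounds were first proved by Raz (2004) and simplified by Razborov (2001, 2003). We claim no novelty for that case.

## 7 Conclusions

We compared solvers that obtain bound atoms from the theory solver during search with solvers whose atoms are fixed in advance. If the fixed atoms depend only on the constraints and respect their components, avoiding an exponential loss on our programs requires more atoms than there are domain values. Neither clause learning nor tighter communication over the same atoms changes this. Among uniform representations of integer variables without further auxiliary atoms, the order encoding is optimal to within one atom per variable.

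The lower bounds do not cover preprocessors that tailor atoms to the whole program, or solvers that go beyond resolution, for example by defining new atoms over the regular atoms. Between Theorems 1 and 3 lies the case of atoms that join two, or any constant number of, components. We leave that case open.
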